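# Feedback Linearization and Zero Dynamics of the PenduMAV: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ali, Sablé, Gabellieri and Franchi on the PenduMAV states that the base twist is dynamically feedback linearizable, and that the zero dynamics are asymptotically stable exactly when a friction inequality holds. We prove the linearization, wherever the decoupling matrix is invertible, by differentiating the equations of motion once. The theorem as a whole is false as printed. The decoupling matrix is singular at some equilibria, and the inequality fails near every nonsingular one, including those that we prove exponentially stable. We replace the inequality by a necessary and sufficient test for exponential stability at nonsingular equilibria. For a symmetric vehicle with joint springs, the test yields an attitude at which no amount of friction makes the zero dynamics stable.

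## I. Introduction

The PenduMAV [1] is a multirotor with one actively tilted propeller and three propellers on passive pendulum links. Its controller linearizes the motion of the main body. Its success therefore depends on the zero dynamics, that is, on how the links swing while the main body is held still.

*Research Problems and Related Work:* Theorem 1 of [1] makes four claims, which we name as follows.

- **Linearization.** After the thrusts are extended by integrators, an explicit feedback linearizes the base twist wherever a matrix $D_2$ is invertible.
- **Regularity.** This region is a neighborhood of each equilibrium.
- **Sufficiency.** The friction inequality (7) below makes the zero dynamics locally asymptotically stable (LAS).
- **Necessity.** LAS zero dynamics satisfy (7).

The planar predecessor [2] excludes a singular attitude at $90^\circ$ and examines its damped zero dynamics numerically. Bodie et al. [3] report a similar rank loss for an actively tilted vehicle whose thrust lies in the plane of its arms.

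*State of the Art:* The only earlier proof we know is the one in [1]. It eliminates the passive accelerations following Spong [4], expands higher derivatives of the inertias and screws, constructs a normal form, and applies an energy argument with an explicit Coriolis matrix. It does not evaluate $\det D_2$.

We retain Spong's elimination and the energy idea of [1], and need none of the other steps. The link between zero dynamics and the zeros of the linearization is classical [5], as is non-minimum-phase behavior in thrust-vectored aircraft [6]. No lemma or proposition of [1] is used.

*Contributions:*

1. Theorem 1 proves Linearization in full. It proves Sufficiency both as printed, where it is vacuous, and in the form that the energy argument supports.
2. The same theorem disproves Regularity and Necessity, so no proof of the complete printed statement exists. If Regularity is read as a hypothesis, Necessity is the only claim lost.
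3. Theorem 2, which is not needed for Theorem 1, characterizes exponential stability at every equilibrium with $\det D_2\ne0$. Proposition 1 makes the test explicit for a symmetric vehicle with springs and small drag.

All proofs are in the Appendix.

## II. Design and Dynamical Model

### A. Mechanical Design

We use the nominal model of [1]. The base has mass $m_b$, pose $C\in SE(3)$, attitude $R=(b_1\ b_2\ b_3)$ and spatial twist $V$. Gravity is $-g_re_3$. Four pivots, numbered $2,\dots,5$, form a square centered at the base's center of mass (CoM). Their positions relative to pivot 5 are

$$r_2=ab_1,\qquad r_3=a(b_1+b_2),\qquad r_4=ab_2. \tag{1}$$

Link $j$ has attitude $(x_j\ y_j\ n_j)=RR_x(q_{j1})R_y(q_{j2})$. Its joint axes are thus $b_1=\cos q_{j2}\,x_j+\sin q_{j2}\,n_j$ and $y_j$. Its propeller applies the force $f_jn_j$ at the pivot and the drag moment $k_jf_jn_j$. We write this wrench as $f_jW_j$.

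Link 5 is a point mass $m_5$ at its pivot, and its angles $q_a$ are velocity controlled. Links $j=2,3,4$ are passive, with angles $q_p\in\mathbb T^6$ and friction matrix $D_f=\operatorname{diag}(d_{ji})>0$. Each has mass $m_j$ and CoM at $-cn_j$ from its pivot, with $c>0$. Its inertia tensor $\mathbb J_j$ about the pivot has principal moments $J_{jx},J_{jy},J_{jz}>0$ along $x_j,y_j,n_j$.

Put $f_j^*=g_r(m_b/4+m_j)$. In the passive joint design PJD$_2$, a spring applies the torque $-k_jf_j^s\sin q_{j2}$ about the first joint axis, with $f_j^s=f_j^*$. The design PJD$_1$ has no spring, and we set $f_j^s=0$.

### B. Equations of Motion

With $\nu=(V,\dot q_p)$ and $\bar\tau_f=(0,-D_f\dot q_p)$, the dynamics are $\dot C=[V]C$ and

$$M\dot\nu+h+g-\bar\tau_f=W:=\begin{pmatrix}\sum_{j=2}^5f_jW_j\\ \tau\end{pmatrix},\qquad M=\begin{pmatrix}M_{bb}&M_{bp}\\M_{bp}^T&M_{pp}\end{pmatrix}>0. \tag{2}$$

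The inertia $M$, the Coriolis term $h$ and the gravity term $g$ do not depend on $(f,q_a)$. Let $M_j$ be the spatial inertia of passive link $j$, and let $S_j\in\mathbb R^{6\times2}$ contain its joint screws. Then

$$M_{bp}=(M_2S_2\ \ M_3S_3\ \ M_4S_4),\qquad M_{pp}=\operatorname{blkdiag}(S_j^TM_jS_j).$$

With $\tilde f=(f_2,f_3,f_4)$, the propellers and springs produce the joint torque

$$\tau=D_3(q_p)(\tilde f-\tilde f^s),\qquad D_3=\operatorname{blkdiag}(S_j^TW_j),\qquad S_j^TW_j=\begin{pmatrix}k_j\sin q_{j2}\\0\end{pmatrix}. \tag{3}$$

For a fixed base, the links have potential energy $\Phi=-\sum_{j=2}^4m_jg_rc\,e_3^Tn_j$. We denote its Hessian at an equilibrium by $K=\operatorname{blkdiag}(K_j)$.

## III. Upright Equilibria

Our general statements concern arbitrary equilibria. The examples use the following family from [1]. Assume

$$\sum_{j=2}^5k_jf_j^*=0. \tag{4}$$

Write $R=R_z(\gamma)R_y(-\theta)R_x(-\varphi)$, so that $-\varphi$ is the roll and $-\theta$ is the pitch. Set $(q_{j1},q_{j2})=(\varphi,\theta)$ and $f_j=f_j^*$ for all $j$.

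Then every $n_j$ equals $e_3$, each pivot carries a quarter of the base's weight, and the drag moments cancel by (4). This state is therefore an equilibrium if $\tau=0$. That holds at every attitude for PJD$_2$, and at $\theta=0$ for PJD$_1$. We call these equilibria *upright*.

## IV. Linearization and Stability of the Equilibria

As in [1], regard $z=f$ as a state and take $w=(\dot z,\dot q_a)$ as the input. The extended state is $\bar x=(C,q_p,\nu,z,q_a)$. Define

$$\Pi=(I_6\ \ -M_{bp}M_{pp}^{-1}),\qquad M_b=\Pi M\Pi^T>0,\qquad N_j=I_6-M_jS_j(S_j^TM_jS_j)^{-1}S_j^T,$$

$$\begin{aligned}D_2&=\big(N_2W_2\ \ N_3W_3\ \ N_4W_4\ \ W_5\ \ z_5\partial_{q_{51}}W_5\ \ z_5\partial_{q_{52}}W_5\big),\\ E_2&=M_b^{-1}\Pi\big(\dot{\bar\tau}_f-\dot h-\dot g-\dot M\dot\nu+\dot W|_{w=0}\big).\end{aligned} \tag{5}$$

Both are functions of $\bar x$, because (2) determines $\dot\nu$. On the open set $\mathbb U=\{\det D_2\neq0\}$, the feedback of [1] is

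$$w=D_2^{-1}M_b(-E_2+v). \tag{6}$$

**Remark 1.** Multiplying out $\Pi$ in (5) gives the expression for $E_2$ in [1], with $\bar W=\Pi\dot W|_{w=0}$. The formula printed there for $\bar W$ contains undefined matrices $B_j$. Our reading is the only one for which (6) gives $\ddot V=v$.

An equilibrium $\bar x_e$ is *regular* if it lies in $\mathbb U$. Its *zero dynamics* are the flow of (6), with $v=0$, on

$$\mathbb Z_x=\{\bar x\in\mathbb U:\ C=C_e,\ V=0,\ \dot V=0\}.$$

With its denominator cleared, the stability condition of [1] reads

$$\|\tilde f\|\,\|D_3(q_p-q_{pe})\|<\lambda_{\min}(D_f)\|\dot q_p\|\qquad\text{on }\mathbb Z_x\setminus\{\bar x_e\}. \tag{7}$$

For a wrench with force $F$ and moment $\mu$ about pivot 5, put $\Lambda(\mu,F)=\mu-k_5F$. This map annihilates every wrench of the active propeller. Let

$$\Gamma=(\Lambda N_2W_2\ \ \Lambda N_3W_3\ \ \Lambda N_4W_4)\in\mathbb R^{3\times3}.$$

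**Theorem 1** (Linearization and zero dynamics). *The following hold for both joint designs.*

1. *On $\mathbb U$, the feedback (6) gives $\ddot V=v$. At every state,*
$$|\det D_2|=z_5^2\,|\cos q_{52}|\,|\det\Gamma|. \tag{8}$$

2. *Near a regular equilibrium, $(q_p,\dot q_p)$ are coordinates on $\mathbb Z_x$. Condition (7) fails arbitrarily close to $\bar x_e$, so it implies LAS vacuously. The zero dynamics are also LAS if $K>0$ and*
$$\|\tau-\tau_e\|<\lambda_{\min}(D_f)\|\dot q_p\| \tag{9}$$
*at all points of $\mathbb Z_x$ near $\bar x_e$ with $\dot q_p\ne0$.*

3. *At an upright equilibrium with $\theta=0$,*
$$|\det D_2|=(af_5^*)^2\,|(k_2-k_3+k_4-k_5)\cos\varphi|. \tag{10}$$
*Whenever this number is nonzero, the zero dynamics are locally exponentially stable.*

*Proof.* See Appendix A.

Statement 3 disproves Regularity at a roll of $90^\circ$. For alternating spin directions, it also shows that level hovering has stable zero dynamics. Since (7) fails there, Necessity is false.

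**Remark 2.** Imposing (7) only where $\dot q_p\ne0$ does not restore Necessity. Letting $\dot q_p\to0$ would force its left side to vanish at $\dot q_p=0$ for all $q_p$ near $q_{pe}$. This is impossible at level hovering, where the thrusts and the $k_j$ are nonzero.

We do not claim that any particular vehicle satisfies (9). The next test, in contrast, is exact and can be evaluated directly. For $j=2,3,4$, with all coefficients taken at the equilibrium, define

$$\begin{aligned}P_j(s)&=s^2S_j^TM_jS_j+s\operatorname{diag}(d_{j1},d_{j2})+K_j-\begin{pmatrix}0&k_j(f_j-f_j^s)\cos q_{j2}\\0&0\end{pmatrix},\\ \psi_j(s)&=(b_1\ \ y_j)\,P_j(s)^{-1}S_j^TW_j,\qquad n_j'=\psi_j\times n_j,\\ F_j(s)&=n_j+(f_j+m_jcs^2)\,n_j',\\ H_j(s)&=r_j\times F_j-k_5F_j+k_j(n_j+f_jn_j')+m_jg_rc\,n_j'\times e_3-s^2\mathbb J_j\psi_j.\end{aligned} \tag{11}$$

Put $H=(H_2\ H_3\ H_4)$ and $\chi=\det H\cdot\prod_{j=2}^4\det P_j$.

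**Theorem 2** (Exact stability test). *At any equilibrium of either design, $H(\infty)=\Gamma$. If the equilibrium is regular, $\chi$ is a polynomial whose roots are the eigenvalues of the linearized zero dynamics. These dynamics are then locally exponentially stable if and only if all roots have negative real part. They are unstable if some root has positive real part.*

*Proof.* See Appendix B.

Call the vehicle *symmetric* if all four links have mass $m$, the passive links and joints are identical, and $k_2=k_4=k=-k_3=-k_5$. Then (4) holds. We drop the index $j$ from the common parameters and write $f^*=f_j^*$.

**Proposition 1** (Small-drag threshold). *Consider an upright equilibrium of a symmetric PJD$_2$ vehicle with $\cos\varphi\cos\theta\ne0$, and put*

$$\ell=\tfrac a2\tan\theta\,(\cos\theta+\sin\theta\sin\varphi).$$

*With the attitude and all other parameters fixed, the following hold for all sufficiently small $k\ne0$.*

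1. *If $f^*\ell<mg_rc$, the equilibrium is regular and its zero dynamics are locally exponentially stable.*
2. *If $f^*\ell>mg_rc$ and the equilibrium is regular, its zero dynamics are unstable.*

*Proof.* See Appendix C.

## V. Numerical Results

Instability also occurs at the drag ratio used in [1]. Take a symmetric PJD$_2$ vehicle with, in SI units,

$$m_b=1,\quad m=0.479,\quad a=0.2,\quad c=0.16,\quad k=0.01,$$

$$J_x=J_y=2.18\cdot10^{-3}+mc^2,\qquad J_z=1.17\cdot10^{-6}.$$

These are the nominal values of [1], except that $m_5$ is raised to $m$ so that (4) holds. Choose the acute angles with $\sin\theta=4/5$ and $\sin\varphi=3/5$. Formula (14) of Appendix C gives, in millimeters and to within $0.01$ per entry,

$$H(0)=\begin{pmatrix}6.96&162.17&137.54\\-122.54&-216.00&-98.54\\4.78&27.39&7.82\end{pmatrix},\qquad H(\infty)=\begin{pmatrix}-2.01&167.11&141.58\\-120.71&-215.29&-96.71\\11.51&15.28&13.21\end{pmatrix}.$$

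The displayed matrices have determinants below $-2.3\cdot10^5$ and above $1.7\cdot10^5$, respectively. Rounding changes each determinant by less than $18\cdot217^2\cdot0.01<10^4$.

The equilibrium is therefore regular by (8). Moreover, $\det H$ is continuous on $[0,\infty)$ and changes sign, so $\chi$ has a positive root. Neither matrix depends on the friction. Hence the zero dynamics at this attitude are unstable for all positive friction coefficients.

## VI. Conclusion

The valid content of Theorem 1 of [1] follows from one differentiation, the implicit function theorem and a power balance. Its Regularity and Necessity claims are false, and (8) and Theorem 2 take their place.

Theorem 2 does not decide asymptotic stability when the rightmost roots of $\chi$ lie on the imaginary axis. Our negative results concern the nominal model under exact linearization of the base twist. They do not exclude stabilization by other controllers.

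## Appendix

We use two textbook facts about an equilibrium of a smooth autonomous system [7, Ch. 4].

- *Linearization principle.* It is locally exponentially stable if and only if its Jacobian is Hurwitz. It is unstable if an eigenvalue has positive real part.
- *Invariance principle.* It is LAS if it is a strict local minimum of a smooth function that is nonincreasing along nearby solutions and is constant along no other solution that stays nearby.

### A. Proof of Theorem 1

*1) Statement 1 Proof:* Put $\alpha=(z,q_a)$, so that $\dot\alpha=w$. The block forms in Sec. II give $\Pi M=(M_b\ \ 0)$ and

$$\Pi W=\sum_{j=2}^4z_jN_jW_j+z_5W_5+(\text{a spring term independent of }\alpha).$$

Hence $\Pi\,\partial_\alpha W=D_2$. Differentiate (2) in time and multiply by $\Pi$. Only $\dot W$ contains $w$, so

$$M_b\ddot V=M_bE_2+D_2w.$$

Substituting (6) gives $\ddot V=v$.

For (8), express each column of $D_2$ in the coordinates $(\Lambda,F)$. This change of coordinates has determinant one. The last three columns are derivatives of $z_5W_5$, so $\Lambda$ annihilates them. Their force parts are the orthogonal vectors $n_5$, $-z_5\cos q_{52}\,y_5$ and $z_5x_5$. The matrix is thus block triangular, with $\Gamma$ as its other diagonal block, and (8) follows.

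*2) Statement 2 Proof:* By (2), the constraint $\dot V=0$ reads $\Pi(W-h-g+\bar\tau_f)=0$. Its Jacobian in $\alpha$ is $D_2$. By the implicit function theorem, $\mathbb Z_x$ is locally the graph of a smooth map $\alpha(q_p,\dot q_p)$. It therefore contains points arbitrarily near $\bar x_e$ with $\dot q_p=0$ and $q_p\ne q_{pe}$. At these points (7) asks a nonnegative number to be negative.

On $\mathbb Z_x$ the base is still. The last six rows of (2) are then Lagrange's equations for three pendula on fixed pivots:

$$M_{pp}\ddot q_p+h_p+\nabla\Phi=\tau-D_f\dot q_p, \tag{12}$$

where $h_p$ is quadratic in $\dot q_p$. Assume $K>0$ and (9). Since $\nabla\Phi(q_{pe})=\tau_e$, the function

$$\mathcal E=\tfrac12\dot q_p^TM_{pp}\dot q_p+\Phi-\tau_e^Tq_p$$

has a strict local minimum at the equilibrium. The power balance of (12) gives

$$\dot{\mathcal E}=\dot q_p^T(\tau-\tau_e-D_f\dot q_p),$$

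which is negative for $\dot q_p\ne0$ by (9). By continuity, (9) also forces $\tau=\tau_e$ where $\dot q_p=0$. A nearby solution with constant $\mathcal E$ thus satisfies $\nabla\Phi=\tau_e$, and $K>0$ gives $q_p=q_{pe}$. The invariance principle yields LAS.

*3) Statement 3 Proof:* Here $S_j^TW_j=0$ by (3), so $N_jW_j=W_j$. The columns of $\Gamma$ are

$$\Gamma_j=r_j\times e_3+(k_j-k_5)e_3.$$

By (1), $\Gamma_2+\Gamma_4-\Gamma_3=(k_2-k_3+k_4-k_5)e_3$. Also,

$$\det(r_2\times e_3,\ r_4\times e_3,\ e_3)=e_3^T(r_2\times r_4)=a^2\cos\varphi.$$

Together with (8), this proves (10).

Because $D_3(q_{pe})=0$, the thrust variations drop out of the linearization of (12). Using $e_3^Tn_j=\cos(q_{j1}-\varphi)\cos q_{j2}$, we obtain

$$\begin{aligned}J_{jx}\,\delta\ddot q_{j1}+d_{j1}\,\delta\dot q_{j1}+m_jg_rc\,\delta q_{j1}&=k_j(f_j^*-f_j^s)\,\delta q_{j2},\\ J_{jy}\,\delta\ddot q_{j2}+d_{j2}\,\delta\dot q_{j2}+m_jg_rc\,\delta q_{j2}&=0.\end{aligned}$$

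This is a cascade of damped oscillators, so its matrix is Hurwitz. ∎

### B. Proof of Theorem 2

With the base at rest, the Newton–Euler equations show that passive link $j$ exerts on it the following force and moment at pivot $j$:

$$f_jn_j-m_jg_re_3+m_jc\,\ddot n_j,\qquad k_jf_jn_j+m_jg_rc\,n_j\times e_3-\tfrac{d}{dt}(\mathbb J_j\omega_j). \tag{13}$$

Here $\omega_j=(b_1\ \ y_j)\dot q_j$. The first six rows of (2) say that these three wrenches and $f_5W_5$ balance the constant weights of the base and of link 5.

Consider variations proportional to $e^{st}$. Linearizing (12) gives

$$P_j(s)\,\delta q_j=S_j^TW_j\,\delta f_j.$$

Where $P_j$ is invertible, link $j$ thus rotates by $\psi_j\delta f_j$, and $\delta n_j=n_j'\delta f_j$. Substitute this into the linearization of (13), transfer the moment to pivot 5, and apply $\Lambda$. The result is $H_j(s)\,\delta f_j$.

In spatial notation, the variation of (13) is $W_j\delta f_j-s^2M_jS_j\delta q_j$ plus a constant matrix times $\delta q_j$. As $s\to\infty$, we have $s^2P_j^{-1}\to(S_j^TM_jS_j)^{-1}$. The variation therefore tends to $N_jW_j\delta f_j$, which proves $H(\infty)=\Gamma$.

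Now let the equilibrium be regular. The linearized constraint $\dot V=0$ determines $\delta\alpha$ from $(\delta q_p,\delta\dot q_p)$. Hence $s$ is an eigenvalue of the linearized zero dynamics exactly when the twelve linearized equations (2), with the base at rest, have a nonzero solution $(\delta q_p,\delta\alpha)e^{st}$.

The unknowns $(\delta f_5,\delta q_a)$ enter only through $\delta(f_5W_5)$. By the proof of (8), they parametrize $\ker\Lambda$ bijectively. Applying $\Lambda$ to the base equations therefore eliminates them without changing the dimension of the solution space.

Nine equations in $(\delta q_p,\delta\tilde f)$ remain, with coefficients polynomial in $s$. In their matrix, the Schur complement of $\operatorname{blkdiag}(P_j)$ is $H$, so the determinant is $\chi$. The linearization principle completes the proof. ∎

### C. Proof of Proposition 1

In the common frame $(x,y,e_3)$ of the links, write $r_j=(X_j,Y_j,Z_j)$. Then

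$$r_2=a(\cos\theta,\,0,\,\sin\theta),\qquad r_4=a(\sin\theta\sin\varphi,\,\cos\varphi,\,-\cos\theta\sin\varphi),\qquad r_3=r_2+r_4.$$

Put $t=\tan\theta$, $G=f^*+mcs^2$, and

$$p=(J_x+J_zt^2)s^2+d_1(1+t^2)s+mg_rc,\qquad \rho_j=k_jt/p.$$

Since $K_j=mg_rc\operatorname{diag}(\cos^2\theta,1)$, we have

$$P_j=\operatorname{diag}\big(p\cos^2\theta,\ J_ys^2+d_2s+mg_rc\big).$$

Thus $\psi_j=\rho_j(x+te_3)$ and $n_j'=-\rho_jy$, and (11) becomes

$$H_j=\begin{pmatrix}Y_j\\-X_j\\k_j+k\end{pmatrix}-\rho_j\begin{pmatrix}mg_rc+J_xs^2-GZ_j\\k_jf^*+kG\\GX_j+J_zts^2\end{pmatrix}. \tag{14}$$

Up to a nonzero constant and a Hurwitz factor, $\chi$ equals

$$\Delta_k=k^{-1}p^3\det H=\det\big(pH_2,\ pH_4,\ k^{-1}p\,(H_2+H_4-H_3)\big).$$

Because $r_3=r_2+r_4$, all entries of this matrix are polynomials in $k$ and $s$, of degree at most two in $s$.

At $k=0$, the first two columns are $p\,r_2\times e_3$ and $p\,r_4\times e_3$. The last entry of the third column is $4p-2tX_3G-3J_zt^2s^2$. Using $\ell=tX_3/2$, we obtain $\Delta_0=4a^2\cos\varphi\cos\theta\;p^2Q$, where

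$$Q=\big(J_x+\tfrac14J_zt^2-mc\ell\big)s^2+d_1(1+t^2)s+(mg_rc-f^*\ell).$$

*1) Statement 1 Proof:* If $f^*\ell<mg_rc$, then $\ell<c$ because $f^*>mg_r$. Since $J_x\ge mc^2$, all coefficients of $Q$ are positive. So $\Delta_0$ is Hurwitz of degree six, and the same holds for $\Delta_k$ when $k$ is small. Degree six means $\det H(\infty)\ne0$, so the equilibrium is regular by (8). Theorem 2 gives exponential stability.

*2) Statement 2 Proof:* If $f^*\ell>mg_rc$, the reciprocals of the roots of $Q$ sum to $-Q'(0)/Q(0)>0$. Hence $Q$ has a root with positive real part. By Rouché's theorem, so does $\Delta_k$ for small $k$, and Theorem 2 gives instability. ∎
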